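# Hybrid Probabilistic Programs: Strategies and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning in ground Hybrid Probabilistic Programs (HPPs) has been classified by the number of atoms in a rule head, with intractability starting at three. We refine this classification to individual probabilistic strategies and show that intractability starts at two. Our main results concern *regular* strategies, in which each of the two probability bounds is computed by the minimum or by an Archimedean t-norm with a smooth, efficiently computable generator.

For two-atom heads, consistency is polynomial if one bound is computed by the minimum, or both by the same strict t-norm. For every other regular strategy it is not polynomial, assuming the Exponential Time Hypothesis (ETH). It is coNP-complete for negative correlation, a case previously listed as polynomial. For another explicit strategy it takes time $n^{\Theta(\log n)}$ under ETH. For three-atom heads, entailment is NP-complete for every regular strategy except positive correlation, where it is polynomial. General upper bounds charge unit cost for evaluating a strategy; for the particular strategies just mentioned they hold on Turing machines.

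## 1 Introduction

Suppose that two events have probabilities $a$ and $b$. The probability that at least one occurs is $a+b-ab$ if they are independent, $\max(a,b)$ if they overlap as much as possible, and $\min(1,a+b)$ if they overlap as little as possible. Hybrid Probabilistic Programs [3] let a programmer state which assumption applies, by attaching a *probabilistic strategy* to each connective. It is then natural to ask what each assumption costs computationally.

Dekhtyar, Dekhtyar and Subrahmanian [4] studied the classes $HPP_r$ of programs with at most $r$ atoms per head. Their Theorems 4 and 6 state that entailment from consistent programs is NP-complete for $r\ge3$, and that consistency is coNP-complete in general. For $r=2$ they list six strategies under which both problems are polynomial. These results do not say which strategies cause hardness, and they identify no hard case with $r=2$. We make three contributions.

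First, we determine which regular strategies (Definition 2) make consistency polynomial for $HPP_2$, assuming ETH. The problem is coNP-complete for a broad class of strategies, even for programs consisting only of facts. This class contains the negative correlation strategy $ncd$. Thus, unless P = NP, the entry for $ncd$ in Theorem 6(2) and Table 1 of [4] is incorrect. If programs are not promised to be consistent, entailment under $ncd$ is also NP-complete with two-atom heads.

Second, we find an intermediate level of complexity. For certain strategies, every inconsistent $HPP_2$ program has an inconsistency involving only logarithmically many derived facts. This gives a quasi-polynomial algorithm. For a family of these strategies we prove a matching lower bound under ETH.

Third, we sharpen the NP-completeness theorem for $r\ge3$ to a dichotomy for regular strategies. It follows from a criterion that applies to arbitrary strategies.

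Section 2 fixes the definitions and the cost model. Section 3 contains the algorithms and the classification. Section 4 proves the lower bounds for two-atom heads, and Section 5 discusses related work.

## 2 Background

### 2.1 Probabilistic Strategies (p-strategies)

A *t-norm* is a commutative, associative, monotone operation on $[0,1]$ with identity $1$. We apply t-norms to finite lists, giving the empty list the value $1$. Adding an entry never increases the value.

The axioms of [3, 4] amount to the following definition.

**Definition 1** *A conjunctive p-strategy is given by two t-norms $T_1\le T_2$. Its composition and max-interval functions are*
$$c([a,b],[a',b'])=[T_1(a,a'),T_2(b,b')],\qquad md([a,b])=[a,1].$$
*A disjunctive p-strategy is obtained from a conjunctive one by applying the complement $[a,b]\mapsto[1-b,1-a]$ to all arguments and values.*

We describe both kinds by the pair $(T_1,T_2)$. When discussing a disjunctive strategy, we tacitly complement all intervals and use conjunctive notation.

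A *generator* is a continuous, strictly decreasing function $f:[0,1]\to[0,\infty]$ with $f(1)=0$. Put $g(W)=f^{-1}(\min(W,f(0)))$. Then $T(a,b)=g(f(a)+f(b))$ is a t-norm. It is *strict* if $f(0)=\infty$ and *nilpotent* otherwise. These are exactly the continuous Archimedean t-norms [9].

A real function on a compact interval is *feasible* if two conditions hold [11]. Its values at rational points can be approximated within $2^{-p}$ in time polynomial in $p$ and the size of the argument. Also, it has a polynomial *modulus* $\pi$: arguments within $2^{-\pi(p)}$ have values within $2^{-p}$.

**Definition 2** *A t-norm is regular if it is $\min$, or if it has a generator $f$ such that:*

1. *$f$ is twice continuously differentiable on $(0,1)$, with $f'<0$;*
2. *$f$ and $g$ are feasible on each compact rational interval on which they are finite;*
3. *$f(2^{-p})\le 2^{\mathrm{poly}(p)}$.*

*A strategy is regular if $T_1$ and $T_2$ are. A regular strategy is simple if $T_2=\min$, or if $T_1=T_2$ and this t-norm is strict.*

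**Example 1** Let $\Pi$, $\Lambda$ and $Y$ have generators $-\ln a$, $1-a$ and $(1-a)^2$. Thus $\Pi$ is the product and $\Lambda(a,b)=\max(0,a+b-1)$. The first four rows below are the strategies of [4].

| Strategy | $(T_1,T_2)$ | Simple? |
|---|---|---|
| positive correlation: $pcc$, $pcd$ | $(\min,\min)$ | yes |
| ignorance: $igc$, $igd$ | $(\Lambda,\min)$ | yes |
| independence: $inc$, $ind$ | $(\Pi,\Pi)$ | yes |
| negative correlation: $ncd$ | $(\Lambda,\Lambda)$ | no |
| correlation at most zero | $(\Lambda,\Pi)$ | no |
| a quadratic upper bound | $(\Lambda,Y)$ | no |

The Archimedean members of the Frank, Hamacher, Schweizer–Sklar, Yager, Dombi and Aczél–Alsina families [9], with rational parameters, are also regular.

If a strategy is regular and $T_2\ne\min$, both t-norms have generators $f_1,f_2$. We call
$$\varphi=f_1\circ g_2:[0,\infty)\to[0,\infty)$$
its *transfer function*.

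**Lemma 1** *The transfer function is finite, nondecreasing, subadditive and feasible on each compact rational interval. It vanishes only at $0$. Moreover, $g_1(X)>g_2(W)$ iff $X<\varphi(W)$.*

*Proof.* If $T_2$ is nilpotent, so is $T_1\le T_2$. Hence $f_1$ is finite on $[g_2(R),1]$ for every $R$, which gives finiteness and feasibility. For $a=g_2(W)$ and $a'=g_2(W')$,
$$\varphi(W+W')=f_1(T_2(a,a'))\le f_1(T_1(a,a'))\le\varphi(W)+\varphi(W').$$
The other claims follow because the generators are strictly decreasing. ∎

### 2.2 Syntax and Model Theory of hp-programs

Fix a finite set $S$ of strategies. A *basic formula* is an atom, or a combination of distinct atoms by the connective of one strategy $\rho\in S$. When $\rho$ is understood, we identify the formula with its set of atoms. The *width* of a formula is its number of atoms.

A ground *hp-program* is a finite set of clauses
$$F_0:\mu_0\leftarrow F_1:\mu_1\wedge\dots\wedge F_j:\mu_j,$$
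where the $F_i$ are basic formulas and the $\mu_i\subseteq[0,1]$ are closed intervals with rational endpoints written in binary. A clause with an empty body is a *fact*. The class $HPP_r$ consists of programs with heads of width at most $r$. Its subclass $HPP_{r,0}$ consists of sets of facts.

**Definition 3** *A model of $P$ is a function $h$ assigning a nonempty closed subinterval of $[0,1]$ to each basic formula, subject to these conditions:*

1. *Composition: $h(A\cup B)\subseteq c_\rho(h(A),h(B))$ for disjoint $\rho$-formulas $A,B$.*
2. *Decomposition: $h(A)\subseteq md_\rho(h(A\cup B))$ for disjoint $\rho$-formulas $A,B$.*
3. *For each clause, if $h(F_i)\subseteq\mu_i$ for all $i\ge1$, then $h(F_0)\subseteq\mu_0$.*

These are the fully defined models of [4]. A program is *consistent* if it has a model. We write $P\models F:\mu$ if $h(F)\subseteq\mu$ in every model. As in [4, Section 3.2], the *entailment problem* assumes a consistent program unless we say otherwise.

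**Cost model.** The bounds in [4] treat composition as a constant-time oracle. We extend this convention to generators. Evaluating $T_i$, $f_i$ or $g_i$ takes one step, as does adding, subtracting, halving or comparing the resulting numbers. General upper bounds, including membership in NP and coNP, refer to this model. All lower bounds are for ordinary Turing machines. For every strategy in the table of Example 1, the upper bounds also hold on Turing machines; see the end of Section 3.

## 3 Algorithms and Complexity of Ground HPPs

### 3.1 Model Computation

This subsection recasts the ideas behind algorithms Ent-HPP$^0$ and Ent-HPP of [4] in the form we need.

Let $Q$ be a set of facts. The *bounds of an atom* $v$ are the largest lower endpoint and the smallest upper endpoint among the following intervals: $[0,1]$, the annotations of facts about $v$, and $md_\rho(\mu)$ for each compound fact containing $v$ with strategy $\rho$ and annotation $\mu$.

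Fix a strategy $\rho$. An *item* $e$ is a compound $\rho$-fact of $Q$, or an atom together with its bounds. Write $a_e$ and $b_e$ for its lower and upper bounds, and identify it with its set of atoms. Note that $a_v\ge a_e$ whenever $v\in e$.

A *cover* of $A$ is a set $C$ of items whose union contains $A$. A *packing* in $A$ is a set $M$ of pairwise disjoint items contained in $A$. Put $T_1(C)=T_1(a_e:e\in C)$ and $T_2(M)=T_2(b_e:e\in M)$, and define
$$L(A)=\max_{C\text{ covers }A}T_1(C),\qquad U(A)=\min_{M\text{ packing in }A}T_2(M).$$

**Definition 4** *$Q$ supports $A:[a,b]$ if $L(A)\ge a$ and $U(A)\le b$. A conflict is a pair $(M,C)$ in which $M$ is a nonempty packing, $C$ covers $\bigcup M$, and $T_1(C)>T_2(M)$.*

**Lemma 2** *Every model of $Q$ satisfies $h(A)\subseteq[L(A),U(A)]$. The set $Q$ is consistent iff it has no conflict for any strategy. In that case $A\mapsto[L(A),U(A)]$ is a model.*

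*Proof.* Every model respects the bounds of every item. Given a cover $C$ of $A$, assign each atom of $A$ to one member containing it. By decomposition, a nonempty class assigned to $e$ has lower bound at least $a_e$. Composing the classes gives lower bound at least $T_1(C)$. Similarly, composing a packing $M$ with the remaining atoms gives upper bound at most $T_2(M)$. This proves the first claim, and shows that a conflict excludes a model.

Suppose there is no conflict. Then $L(A)\le U(A)$, since otherwise an optimal packing and an optimal cover would form one. On an atom, $[L,U]$ equals the bounds of that atom, whichever strategy is used. Taking unions of covers and of packings proves composition. Decomposition holds because $L$ cannot increase when atoms are added. Each item covers and packs itself, so the facts are satisfied. ∎

Suppose no compound fact uses $\rho$. Since $T_1\le T_2$, a conflict for $\rho$ then requires an atom with $a_v>b_v$, which is a conflict for every strategy. Thus unused strategies do not affect our reductions.

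**Algorithm Saturate.**
Input: a program $P$. Output: a set of facts $Q^*$.

1. Set $Q:=\emptyset$.
2. While some clause has a head not in $Q$ and all its body formulas are supported by $Q$, add its head to $Q$.
3. Return $Q$.

**Lemma 3** *$P$ is consistent iff $Q^*$ has no conflict. If $P$ is consistent, it entails exactly the formulas supported by $Q^*$. Entailment and inconsistency are in NP.*

*Proof.* By Lemma 2 and induction, every model of $P$ satisfies $Q^*$ and everything it supports. If $Q^*$ has no conflict, the model in Lemma 2 satisfies exactly the supported formulas. It therefore satisfies $P$ and refutes every unsupported query.

Support and the existence of a conflict persist when facts are added. So a certificate need only list clauses in firing order, with a cover and a packing for each body formula. It ends with a conflict, or with a cover and a packing for the query. ∎

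### 3.2 Complexity of Entailment

We first identify what makes heads of width three hard.

**Definition 5** *A list of rationals is irredundant for $T$ if deleting any entry increases its value. The breadth of $T$ is the supremum of the lengths of such lists. A witness of order $q$ consists of rationals $a_1\le\dots\le a_{q+1}$ and $\alpha$ with*
$$T(a_1,\dots,a_{q+1})<\alpha<T(a_1,\dots,a_q).$$

Deleting the largest entry changes the value least. Hence witnesses of all orders exist exactly when the breadth is infinite.

**Theorem 1** *Let $S$ be any finite set of p-strategies.*

1. *If all t-norms in $S$ have finite breadth, entailment and consistency are polynomial, with no restriction on width.*
2. *Suppose some t-norm in $S$ has witnesses of every order $q$, constructible in time polynomial in $q$. Then entailment is NP-complete for $HPP_{3,0}$ and consistency is coNP-complete for $HPP_3$.*

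*Proof.* (1) Let $\beta$ bound the breadths. Every list has the same value as some sublist of at most $\beta$ entries. By monotonicity, a longer list has the same value as its $\beta$ smallest entries.

To compute $U$, enumerate packings of size at most $\beta$. To compute $L$, enumerate sets $C_0$ of at most $\beta$ items. If $|C_0|=\beta$, add all items whose lower bound is at least the largest lower bound in $C_0$; this leaves the value unchanged. Keep the best resulting cover. Every cover is contained in one of these sets of equal value, so the result is $L$.

A conflict can be reduced to one with $|M|\le\beta$. We can therefore find one by testing $L(\bigcup M)>T_2(M)$ for all such $M$. Now apply Lemma 3.

(2) We reduce from 3-Dimensional Matching [6], as does [4]. Let each of the three classes have $q\ge2$ elements, let the first be $\{y_1,\dots,y_q\}$, and assume every element lies in a triple. The elements are the atoms, and $F$ is the formula containing all of them.

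If the t-norm is $T_1$, take a witness of order $q$. Annotate each triple containing $y_i$ with $[a_i,1]$, and ask for $F:[\alpha,1]$. An atom item in a cover can be replaced by the triple supplying its bound. A perfect matching has value $T_1(a_1,\dots,a_q)>\alpha$. Any other cover by triples has a triple for each $y_i$ and at least one more. Its value is at most $T_1(a_1,\dots,a_{q+1})<\alpha$.

If the t-norm is $T_2$, take a witness of order $q-1$. Annotate each triple containing $y_i$ with $[0,a_i]$, and ask for $F:[0,\alpha]$. Atom items now have upper bound $1$ and can be ignored. A perfect matching has value below $\alpha$. Any other packing of triples misses some $y_i$ and has value at least $T_2(a_1,\dots,a_{q-1})>\alpha$.

Neither program has a conflict. For consistency, take a fresh atom $v$, and add the fact $v:[0,0]$ and a rule deriving $v:[1,1]$ from the query. The result is inconsistent exactly when the query was entailed. Membership follows from Lemma 3. ∎

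**Corollary 1** *Let $S$ consist of regular strategies and let $r\ge3$. If $S\subseteq\{pcc,pcd\}$, both problems are polynomial for $HPP_r$. Otherwise entailment is NP-complete and consistency is coNP-complete.*

*Proof.* The minimum has breadth $1$. For a regular t-norm with generator $f$, the modulus of $f$ supplies a short rational $a<1$ with $(q+1)f(a)<f(1/2)$. Take all $a_i=a$, and let $\alpha$ approximate $g((q+\frac12)f(a))$. The modulus of $g$ gives $f(a)\ge2^{-\mathrm{poly}(q)}$, so polynomial precision suffices. ∎

For width two we use the connection with matching found in [4]. The *partition problem* asks for a cheapest partition of a set into given subsets of size one or two, with arbitrary real costs.

This problem is polynomial. Take two copies of the graph formed by the pairs. For each allowed singleton, join the two copies of its element by an edge of twice its cost. A perfect matching yields two partitions whose costs sum to its own, and a partition yields a perfect matching of twice its cost. Edmonds' algorithm [5] therefore applies.

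**Theorem 2** *Entailment is polynomial for $HPP_2$ over regular strategies.*

*Proof.* By Lemma 3 it suffices to compute $L$ and $U$. If $T_1=\min$, then $L(A)=\min_{v\in A}a_v$. If $T_2=\min$, then $U(A)$ is the least $b_e$ with $e\subseteq A$.

At width two, every cover of $A$ can be turned into a partition of $A$ into items without lowering its value. Assign each atom to one member of the cover. Drop members receiving no atom, and replace a member receiving just $v$ by the atom item $v$. Likewise, a packing extends to a partition by adding atom items, without raising its value.

Thus, for t-norms with generators, $L$ and $U$ come from partition problems with costs $f_1(a_e)$ and $-f_2(b_e)$. For $L$, omit items of infinite cost and return $0$ if no partition remains. For $U$, return $0$ at once if some $e\subseteq A$ has $b_e=0$. ∎

### 3.3 Complexity of the Consistency Problem

When both t-norms have generators, define the *cost* of a cover and the *weight* of a packing by
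$$X(C)=\sum_{e\in C}f_1(a_e),\qquad W(M)=\sum_{e\in M}f_2(b_e).$$
For finite weights, Lemma 1 says that $(M,C)$ is a conflict exactly when
$$X(C)<\varphi(W(M)).\tag{1}$$
Entailment optimizes $X$ and $W$ separately. Consistency must consider them together, and the shape of $\varphi$ then matters.

**Example 2** For $|t|\le0.1$, consider these facts under $ncd$, written without complementing:
$$A_1:[0.6,\,1],\qquad (A_2\vee A_3):[0.4+t,\,1],$$
$$(A_1\vee A_2):[0,\,0.899+t/2],\qquad A_3:[0,\,0.1].$$
The first two give $A_1\vee A_2\vee A_3$ the lower bound $\min(1,1+t)$. The last two give it the upper bound $\min(1,0.999+t/2)$. No smaller formula yields a conflict. The program is therefore inconsistent exactly when $|t|<0.002$. For larger positive $t$, both bounds are truncated to $1$ and the conflict disappears. Inconsistency can thus test whether a quantity is close to zero.

Our main theorem shows that every regular strategy that is not simple can make such a test.

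**Theorem 3** *Let $S$ be a finite set of regular strategies.*

1. *If every strategy in $S$ is simple, consistency is polynomial for $HPP_2$.*

*Otherwise, let $\varphi$ be the transfer function of any strategy in $S$ that is not simple. The following hold already for $HPP_{2,0}$.*

2. *Under ETH, consistency has no polynomial algorithm.*
3. *If $\varphi(W)=O(W)$ as $W\to0$, consistency is coNP-complete.*
4. *If $\varphi(W)=O(W^\gamma)$ as $W\to0$ for some $\gamma>0$, then under ETH consistency has no $|P|^{o(\log|P|)}$ algorithm.*

*Proof of (1).* Compute $Q^*$ as in Theorem 2. For each strategy, first test whether $L(e)>b_e$ for some item $e$. This finds a conflict whenever one exists and $T_2=\min$. It also does so whenever some conflict uses an item with $b_e=0$.

It remains to treat $T_1=T_2$ with a strict generator $f$, using only finite costs and weights. Here $\varphi(W)=W$. As in Theorem 2, we may require $C$ to partition $\bigcup M$.

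Form a partition problem with two elements $v',v''$ for each atom $v$. Allow the following subsets, omitting those of infinite cost:

- $\{v',v''\}$, at cost $0$;
- the primed copy of an item $e$, at cost $-f(b_e)$;
- the doubly primed copy of $e$, at cost $f(a_e)$.

Its solutions correspond to pairs of packings $M,C$ with the same union, and have cost $X(C)-W(M)$. By (1), a conflict exists iff the optimum is negative. ∎

Parts (2)–(4) are proved in Section 4. The condition in (3) holds, in particular, whenever both generators have a finite nonzero derivative at $1$. We next show that some condition of this kind is needed, assuming ETH, and that the bound in (4) can be attained.

**Theorem 4** *Let $S$ be a finite set of regular strategies. Suppose each strategy in $S$ is simple, or has $\varphi(W)/W^\gamma$ nonincreasing on $(0,\infty)$ for some $0<\gamma<1$. Then consistency for $HPP_2$ is decidable in time $|P|^{O(\log|P|)}$.*

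*Proof.* Simple strategies are handled above. For any other strategy, we show that a conflict of $Q^*$ with $|M|$ minimum has $|M|=O(\log|P|)$. The algorithm then enumerates all such packings and tests $L(\bigcup M)>T_2(M)$.

Assume $|M|\ge2$, and take $C$ to be a partition of $\bigcup M$. Minimality gives $0<b_e<1$ for all $e\in M$. The modulus of $g_2$ and Definition 2(3) then place each $f_2(b_e)$ between $2^{-\mathrm{poly}(|P|)}$ and $2^{\mathrm{poly}(|P|)}$. Put $p(I)=W(I)/W(M)$. Every nonempty $I\subseteq M$ has
$$p(I)\ge2^{-\mathrm{poly}(|P|)}.\tag{2}$$

Call two members of $M$ adjacent if an item of $C$ meets both. This graph has maximum degree two. Let $I,J\subset M$ be disjoint and nonempty, with no edge between them. The items of $C$ meeting $I$ and those meeting $J$ form disjoint covers. Neither gives a conflict, by minimality. Hence
$$\varphi(W(M))>X(C)\ge\varphi(W(I))+\varphi(W(J))\ge\big(p(I)^\gamma+p(J)^\gamma\big)\varphi(W(M)).$$
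Since $p(J)^\gamma\ge p(J)$, we obtain
$$p(I)^\gamma<1-p(J).\tag{3}$$

Inequality (3) is impossible for $J=M\setminus I$. So the graph is connected, and is a path or a cycle. Split it into two arcs of nearly equal size, and let $I_0$ be one with $p(I_0)\le1/2$. Obtain $I_{j+1}$ from $I_j$ by deleting both end members.

While $I_{j+1}$ is nonempty, apply (3) to $I_{j+1}$ and $M\setminus I_j$. This gives $p(I_{j+1})<p(I_j)^{1/\gamma}$, and so $p(I_j)\le2^{-\gamma^{-j}}$. By (2), the process stops after $O(\log|P|)$ steps. Thus $|I_0|$, and hence $|M|$, is $O(\log|P|)$. ∎

**Corollary 2**

1. *Consistency for $HPP_{2,0}$ is coNP-complete under $ncd$, and also under $(\Lambda,\Pi)$.*
2. *Under either strategy, deciding whether a possibly inconsistent $HPP_{2,0}$ program entails an annotated atom is NP-complete.*
3. *For a regular strategy with $f_2=f_1^{\theta}$ and $\theta>1$, such as $(\Lambda,Y)$, consistency for $HPP_2$ is decidable in time $|P|^{O(\log|P|)}$. Under ETH it is not decidable in time $|P|^{o(\log|P|)}$.*

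*Proof.* The transfer functions in (1) are $\min(W,1)$ and $1-e^{-W}$. For (2), a program entails $v:[1,1]$ for a fresh atom $v$ iff it is inconsistent; membership follows from Lemma 3. In (3), $\varphi(W)=\min(W^{1/\theta},f_1(0))$, so Theorems 3(4) and 4 both apply. ∎

**Exact computation.** For $\min$, $\Lambda$ and $\Pi$, the value of a list is a rational of polynomial size. For $Y$ it is $\max(0,1-\sqrt W)$ with $W$ rational, and can be compared with a rational by squaring. Costs in the partition problems are rational, except under $\Pi$. There, distinct totals are logarithms of distinct rationals of polynomial size, so they differ by at least $2^{-\mathrm{poly}}$. Rounding to polynomially many bits therefore finds an optimal partition, whose value can be computed exactly. This justifies the claim about Turing machines in Section 2.2.

## 4 Lower Bounds for Two-Atom Heads

Fix a regular strategy that is not simple. We first find a point where $\varphi$ bends below a line. We then build a program whose only possible conflicts occur at that point.

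**Lemma 4** *There are constants $0<W_0\le f_2(0)$, $\sigma>0$, $0<\kappa\le1$ and $0<\tau<W_0$ such that*
$$\varphi(W_0+t)\le\varphi(W_0)+\sigma t-\kappa t^2\qquad(|t|\le\tau).\tag{4}$$
*The constants $\kappa,\tau$ are rational, and $W_0,\sigma$ can be approximated within $2^{-p}$ in time polynomial in $p$.*

*Proof.* On $(0,f_2(0))$ the function $\varphi$ is twice continuously differentiable, with $\varphi'>0$. If $\varphi''$ is negative somewhere, it is negative at a rational $W_0$. Take $\sigma=\varphi'(W_0)$ and apply Taylor's theorem. Difference quotients approximate $\sigma$ in polynomial time, since $\varphi''$ is locally bounded.

Otherwise $\varphi$ is convex on $[0,f_2(0))$. As $\varphi(0)=0$, it is superadditive there. By Lemma 1 it is also subadditive, so it equals $\lambda W$ for some $\lambda>0$. Thus $f_1=\lambda f_2$ and $T_1=T_2$. The strategy is not simple, so this t-norm is nilpotent.

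Take $W_0=f_2(0)$ and $\sigma=\lambda/2=f_1(0)/(2f_2(0))$. Then $\varphi(W)=\lambda\min(W,W_0)$, so
$$\varphi(W_0+t)=\varphi(W_0)+\sigma t-\sigma|t|.$$
This gives (4) for $\kappa\le\sigma$ and $\tau\le1$. ∎

**The construction.** We are given nonempty sets of integers $Z_1,\dots,Z_k$. The question is whether some choice of $z_i\in Z_i$ has sum zero. Let $n=\sum_i|Z_i|$ and $B=1+\sum_i\sum_{z\in Z_i}|z|$.

Fix a constant $\xi_0\le\min(1,\varphi(W_0)/2,\sigma\tau)$ that is a power of $1/2$. Choose further powers $\xi_1,\dots,\xi_k,\eta$ of $1/2$ satisfying
$$\xi_{i+1}\le\frac{\xi_i}{10n},\qquad \varphi\!\left(\frac{3n\xi_{i+1}}{\sigma}\right)\le\frac{\xi_i}{2},\qquad \max(1,\sigma)\,nB\eta\le\frac{\xi_k}{10}.\tag{5}$$
We take $\eta$ within a constant factor of the largest permitted value. Put
$$\delta=\kappa\eta^2/2,\qquad \xi=\xi_1+\dots+\xi_k,\qquad x_0=\varphi(W_0)-\xi-\delta,\qquad x_i=\xi_i\quad(i\ge1).$$
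Then $\delta\le\xi_k/10$, $\xi\le\xi_0/9$ and $x_0\ge\xi_0$.

The atoms are $v_0$ and $u_{i,z},v_{i,z}$ for $z\in Z_i$. Let $V_0=\{v_0\}$ and $V_i=\{v_{i,z}:z\in Z_i\}$. An *upper fact* of weight $w$ has annotation $[0,g_2(w)]$. A *lower fact* of cost $x$ has annotation $[g_1(x),1]$. We allow real annotations for the moment.

| Kind | Formula | Weight or cost |
|---|---|---|
| upper, layer $0$ | $v_0$ | $W_0-2\xi/\sigma$ |
| upper, layer $i\ge1$ | $u_{i,z}\wedge v_{i,z}$, for $z\in Z_i$ | $2\xi_i/\sigma+\eta z$ |
| lower, layer $i<k$ | $v\wedge u_{i+1,z}$, for $v\in V_i$, $z\in Z_{i+1}$ | $x_i+\sigma\eta z$ |
| lower, layer $k$ | $v$, for $v\in V_k$ | $x_k$ |

By (5), weights in layer $i\ge1$ lie in $(0,3\xi_i/\sigma]$, and costs in layer $i\ge0$ lie in $[0.9\xi_i,\varphi(W_0)]$. The weights outside layer $0$ total at most $3n\xi_1/\sigma\le\tau$. The weight of $v_0$ lies in $[W_0-\tau,W_0]$. In particular, every weight is in the range of $f_2$ and every cost is in the range of $f_1$.

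In a conflict, items with $b_e=1$ can be dropped from $M$. No item with $a_e=0$ can occur in $C$, and an atom item in $C$ can be replaced by the lower fact supplying its bound. The upper facts are pairwise disjoint. Thus the program is inconsistent iff some nonempty set $M$ of upper facts has a cover $C$ by lower facts with negative *gap*
$$G(M,C)=X(C)-\varphi(W(M)).$$

**Lemma 5** *If some choice of $z_i\in Z_i$ has sum zero, then some pair $(M,C)$ has gap $-\delta$. Otherwise every pair has gap at least $\delta$.*

*Proof.* Let $m_i$ and $c_i$ count the facts of layer $i$ in $M$ and $C$. Only lower facts of layer $i$ contain atoms of $V_i$ or atoms $u_{i+1,z}$, and each contains at most one of either kind. Hence
$$c_i\ge m_i,\qquad c_i\ge m_{i+1}\quad(\text{the latter for }i<k).\tag{6}$$

*Case 1: $m_0=0$.* Let $i\ge1$ be the first layer meeting $M$. Then $W(M)\le3n\xi_i/\sigma$, so $\varphi(W(M))\le\xi_{i-1}/2$ by (5). By (6), $C$ contains a fact of layer $i-1$. Therefore $G\ge0.4\xi_{i-1}\ge\delta$.

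In the other cases $m_0=1$, so $|W(M)-W_0|\le\tau$ and (4) applies.

*Case 2: $m_0=1$, but $(m_i,c_i)\ne(1,1)$ for some $i$.* Define
$$\Delta=(c_0-1)x_0+\sum_{j=1}^k(c_j+1-2m_j)\xi_j.$$
Substituting the weights and costs gives
$$X(C)-\varphi(W_0)-\sigma(W(M)-W_0)=\Delta-\delta+E,$$
where $E$ collects the terms $\pm\sigma\eta z$. Each entry $z$ occurs in at most $n$ lower facts and one upper fact. So $|E|\le\sigma\eta(n+1)B\le0.2\xi_k$.

Take the least $i$ with $(m_i,c_i)\ne(1,1)$. Earlier terms of $\Delta$ vanish, and $m_i\le1$ by (6). Either $m_i=0$, or $m_i=1$ and $c_i\ge2$. In both cases the $i$-th term is at least $\xi_i$.

Each later term is at least $-m_j\xi_j$, by (6). By (5) these terms total at least $-\xi_i/10$. Thus $\Delta\ge0.9\xi_k$, and (4) gives
$$G\ge\Delta-\delta-|E|\ge0.6\xi_k\ge\delta.$$

*Case 3: all $m_i$ and $c_i$ equal $1$.* Then $M$ selects one $z_i$ from each set. The cover is forced: it joins consecutive selected facts and ends with $v_{k,z_k}$. Conversely, every selection gives such a pair. With $s=\sum_i z_i$,
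$$W(M)=W_0+\eta s,\qquad X(C)=\varphi(W_0)-\delta+\sigma\eta s.$$
If $s=0$, the gap is $-\delta$. Otherwise $|s|\ge1$, and (4) gives $G\ge\kappa\eta^2-\delta=\delta$. ∎

**Rational annotations.** There are at most $(n+1)^2$ facts, and all total weights lie in a fixed bounded interval. By the modulus of $\varphi$, there is an $\varepsilon$ such that changing each cost and weight by at most $\varepsilon$ changes every gap by less than $\delta$. We can take $\log(1/\varepsilon)$ polynomial in $\log n$ and $\log(1/\delta)$.

Feasibility of $f_i,g_i$ and Lemma 4 let us compute rational annotations that realize the costs and weights within $\varepsilon$. By Lemma 5, the resulting $HPP_{2,0}$ program is inconsistent iff a zero-sum choice exists.

Write $\ell_i=\log_2(1/\xi_i)$. The construction takes time
$$\mathrm{poly}(n,\log B,\ell_k),\tag{7}$$
where the polynomial does not depend on $k$.

*Proof of Theorem 3(2)–(4).* We use Subset Sum with $d$ integers of $O(d)$ bits each. This problem is NP-hard. Under ETH there is an $\epsilon>0$ for which it has no $O(2^{\epsilon d})$ algorithm. Both statements follow from the standard reduction from 3-SAT, the second with the sparsification lemma [7]; see [10].

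Divide the integers into $k$ groups of at most $\lceil d/k\rceil$ each. Let $Z_i$ consist of the subset sums of group $i$, and subtract the target from every member of $Z_1$. Then $n\le k2^{\lceil d/k\rceil}$ and $\log B=O(d)$. It remains to choose $k$ and the scales in (5).

For (3), the bound $\varphi(W)=O(W)$ lets us take $\ell_{i+1}=\ell_i+O(\log(n+1))$. With $k=d$, the time (7) is polynomial in $d$. Membership in coNP is Lemma 3.

For (4), the bound $\varphi(W)=O(W^\gamma)$ lets us take $\ell_{i+1}=O(\ell_i+\log(n+1))$. Hence $\ell_k\le2^{O(k)}\log(n+1)$. With $k=\lceil\sqrt d\rceil$, the time (7) is $2^{O(\sqrt d)}$. An algorithm running in time $|P|^{o(\log|P|)}$ would then solve Subset Sum in time $2^{o(d)}$.

For (2), the polynomial modulus of $\varphi$ lets us take $\ell_{i+1}\le\mathrm{poly}(\ell_i)+O(\log(n+1))$. For each fixed $k$, therefore, $\ell_k$ is polynomial in $d$. A polynomial consistency algorithm would solve Subset Sum in time $2^{Kd/k}d^{O_k(1)}$, with $K$ independent of $k$. Taking $k>K/\epsilon$ contradicts ETH. ∎

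## 5 Conclusions

The closest earlier work is [4], which supplies the problems, the NP algorithms, and the use of matching for width two and 3-Dimensional Matching for width three. Theorem 2 follows its approach and is included to complete the classification. It is also in the spirit of the algebraic assignment algorithms of Burkard, Hahn and Zimmermann [2]. The term "breadth" is borrowed from lattice theory, and the connection between comparison of t-norms and subadditivity is classical [9].

Encoding number problems in paths with two criteria is standard [6, problem ND30]. Berstein and Onn [1] encode Subset Sum in a nonlinear matching objective. Grouping an instance into lists is familiar from lower bounds for $k$-SUM [12]. In our setting the nonlinear function is fixed by the strategy, and *every* partial selection of facts must be prevented from causing a conflict. The scales in (5) achieve this, and Theorem 4 shows that for some strategies only logarithmically many layers are possible. Hardness of optimal probability bounds over all joint distributions, studied recently in [8], concerns a different semantics.

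Table 1 collects the results for a single regular strategy, in the cost model of Section 2.2. Entailment from consistent $HPP_2$ programs is polynomial in every row.

**Table 1: Complexity by strategy**

| Strategy | Consistency, $HPP_2$ | Entailment / consistency, $HPP_r$, $r\ge3$ |
|---|---|---|
| $pcc$, $pcd$ | polynomial | polynomial |
| other simple, e.g. $igc$, $igd$, $inc$, $ind$ | polynomial | NP-complete / coNP-complete |
| not simple, $\varphi(W)=O(W)$, e.g. $ncd$ | coNP-complete | NP-complete / coNP-complete |
| $f_2=f_1^\theta$, $\theta>1$ | $n^{\Theta(\log n)}$ under ETH, for input size $n$ | NP-complete / coNP-complete |
| any other | not polynomial under ETH | NP-complete / coNP-complete |

For a programmer using regular strategies and two-atom heads, the simple strategies are thus the ones for which consistency can be checked efficiently, assuming ETH. Our width-two lower bounds use annotations with many binary digits, and we make no claim about annotations of bounded precision. We also do not address the question in [4] about generalized matching for arbitrary composition functions.

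**Open question.** How does the classification of $HPP_2$ consistency extend to all continuous strategies, including those built from ordinal sums of Archimedean t-norms?
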